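\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mF}{\mathbb{F}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\T}{\mathsf{T}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Zero-error rates of polar codes built from weighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much polar codes over a prime field $\mF_p$, under successive cancellation decoding, can gain from the kernels $\bigl[\begin{smallmatrix}1&0\\ \lambda&1\end{smallmatrix}\bigr]$ studied by Abbe, Li and Madiman. The answer depends on the limiting fraction $R_0$ of synthesized channels that are exactly noiseless. On the five-letter typewriter channel, $\lambda=2$ attains the zero-error capacity. We show that no multiplier does so for any larger prime. As $p\to\infty$, the best multiplier for the typewriter channel gives $p^{R_0}=\Theta(p\log\log p/\log p)$, and no noisy channel does better, whereas the zero-error capacity corresponds to about $p/2$. Almost every multiplier gives $1-R_0\sim\sqrt{\log\log p/(8\log p)}$ on this channel. For a fixed additive noise and a fixed rate strictly between $R_0$ and capacity, we show that $R_0$ determines the block error probability of long codes up to a bounded power. Finally, for large $p$ we construct noise for which the only maximizer of the entropy $H(U_1+\lambda U_2)$ has $R_0=0$, while another multiplier has $R_0\geq 1/2-o(1)$.
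\end{abstract}

\section{Introduction}

For a prime $p$ and a nonzero $\lambda\in\mF_p$, a polar code with multiplier $\lambda$ and block length $N=2^n$ is generated by a set of rows of $K_\lambda^{\otimes n}$, where
\begin{align}
K_\lambda=\begin{bmatrix}1&0\\ \lambda&1\end{bmatrix}.
\end{align}
The case $\lambda=1$ is the construction of Ar{\i}kan \cite{Ari09}, extended to prime alphabets in \cite{STA09}. Mori and Tanaka \cite{MT14} showed that every polarizing $2\times2$ kernel over $\mF_p$ is equivalent to some $K_\lambda$. All these kernels achieve the capacity of additive noise channels, so a finer criterion is needed to choose among them. Throughout this note, decoding is by successive cancellation.

Abbe, Li and Madiman \cite{ALM15} proposed to maximize the entropy of the weighted sum $U_1+\lambda U_2$ of two independent copies of the noise, and called the resulting kernels \emph{2-optimal}. Other rules based on one polarization step appear in \cite{YS18,Sav22}. The simulations in \cite{ALM15} show large gains over $\lambda=1$ when the noise has small support. One of them concerns the typewriter channel $\T_p$, whose noise is uniform on $\{0,1\}$. For $p=5$ and $\lambda=2$, half of the synthesized channels are exactly noiseless, and the error probability vanishes at rates up to $1/2$.

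That example is as good as it could be. The number of messages per channel use that $\T_p$ can carry without error is the Shannon capacity of the $p$-cycle \cite{Sha56}. It lies between $(p-1)/2$ and $p/2$, and Lov\'asz \cite{Lov79} proved that it equals $\sqrt5$ when $p=5$. (See \cite{GR21} for the corresponding problem for general linear codes.) If $R_0$ is the limiting fraction of noiseless synthesized channels, the number achieved by polar codes is $p^{R_0}$. Our aim is to find out how large $R_0$ can be, and how much of the benefit of a multiplier it accounts for.

We show that $p^{R_0}<(p-1)/2$ for every prime $p\geq7$, every noisy channel and every $\lambda$. Our main result gives the true order of magnitude on $\T_p$, which is the most favourable noisy channel:
\begin{align}\label{eq:intro-best}
\max_\lambda\ p^{R_0}=\Theta\Bigl(\frac{p\log\log p}{\log p}\Bigr).
\end{align}
This order is attained by the integer $\lambda=\lceil\log p/\log\log p\rceil$. All but $o(p)$ multipliers do far worse on $\T_p$, giving
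\begin{align}\label{eq:intro-typical}
p^{R_0}=p\exp\Bigl(-(1+o(1))\sqrt{\tfrac18\log p\log\log p}\Bigr),
\end{align}
although every $\lambda\neq0,\pm1$ is 2-optimal for this channel. Both statements are really about a process in additive combinatorics, in which a set $D\subseteq\mF_p$ is repeatedly replaced by $D+\lambda D$ or by $D\cap\lambda^{-1}D$ according to a fair coin.

The number $R_0$ also matters at rates where errors occur. For binary symmetric memoryless channels of capacity $I$, Hassani, Mori, Tanaka and Urbanke \cite{HMTU13}, refining \cite{AT09}, showed that the block error probability $P$ at rate $R<I$ satisfies $\log_2\log(1/P)=\frac n2+\frac{\sqrt n}2Q^{-1}(R/I)+o(\sqrt n)$, where $Q$ is the Gaussian tail function. The speed of polarization over finite fields is studied in \cite{MT14}. Lower bounds of this kind on $P$ rest on the positivity of Bhattacharyya parameters, which fails in the examples of interest here. We show that for additive noise over $\mF_p$ and $R_0<R<I$, the ratio $R/I$ must be replaced by $(R-R_0)/(I-R_0)$, and that the remainder is bounded. It follows that some multiplier improves on $\lambda=1$ by more than a bounded power of $P$ exactly when the support $S$ of the (non-constant) noise satisfies $S-S\neq\mF_p$. This gives a precise asymptotic form to the observation on small supports in \cite{ALM15}. We also show that the 2-optimal kernel can miss this improvement altogether.

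Section~\ref{sec:basic} introduces the set process, and Section~\ref{sec:boxes} shows that the pentagon is exceptional. Sections~\ref{sec:best} and~\ref{sec:typical} prove \eqref{eq:intro-best} and \eqref{eq:intro-typical}. Section~\ref{sec:error} treats the error probability and the 2-optimal kernels. Logarithms are natural unless marked otherwise, and rates are in $p$-ary symbols per channel use.

\section{Comparing zero-error rates of multipliers}

\subsection{The set process and basic examples}\label{sec:basic}

Let $W$ be a channel with input alphabet $\mF_p$ and finite output alphabet. With a uniform input, let $I(W)$ be the mutual information divided by $\log p$, and let $P_e(W)$ be the error probability of maximum likelihood decoding. We call $W$ \emph{noiseless} if $P_e(W)=0$, and \emph{noisy} otherwise. The kernel $K_\lambda$ produces the channels
\begin{align*}
W^-(y_1,y_2|u)&=\frac1p\sum_vW(y_1|u+\lambda v)W(y_2|v),\\
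W^+(y_1,y_2,u|v)&=\frac1pW(y_1|u+\lambda v)W(y_2|v).
\end{align*}
Let $W_0=W$, and let $W_{n+1}$ be $W_n^-$ or $W_n^+$ according to independent fair signs. We use three standard facts \cite{Ari09,STA09,MT14}. The channel $W_n$ is a uniformly chosen one of the $N$ synthesized channels. The sequence $I(W_n)$ is a martingale. When the frozen symbols are uniform and known to the receiver, the block error probability lies between the maximum and the sum of $P_e$ over the synthesized channels that carry information.

The Bhattacharyya parameters of $W$ and its set of confusable differences are
$$
Z_d(W)=\frac1p\sum_{x,y}\sqrt{W(y|x)W(y|x+d)},\qquad D(W)=\{d\in\mF_p:Z_d(W)>0\}.
$$
The set $D(W)$ is symmetric and contains $0$. It equals $\{0\}$ exactly when $W$ is noiseless, and it equals $S-S$ for additive noise with support $S$. For a symmetric set $D$ containing $0$, put
$$
D^-=D+\lambda D,\qquad D^+=D\cap\lambda^{-1}D.
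$$
The estimates in the next lemma are of a familiar type; compare \cite{STA09,MT14}.

\begin{lemma}\label{lem:Z}
Writing $Z_d$ for $Z_d(W)$, we have
\begin{align}\label{eq:Z}
Z_d(W^+)=Z_dZ_{\lambda d},\qquad \max_bZ_{d+\lambda b}Z_b\leq Z_d(W^-)\leq\sum_bZ_{d+\lambda b}Z_b.
\end{align}
In particular, $D(W^\pm)=D(W)^\pm$.
\end{lemma}

\begin{proof}
The sum defining $Z_d(W^+)$ factors after the substitution $x=u+\lambda v$. For nonnegative functions $f,g$ on $\mF_p$, the Cauchy--Schwarz inequality and the subadditivity of the square root give
$$
\sum_v\sqrt{f(v)g(v+b)}\leq\Bigl(\sum_vf(v)\sum_vg(v)\Bigr)^{1/2}\leq\sum_{b'}\sum_v\sqrt{f(v)g(v+b')}
$$
for every $b$. Take $f(v)=W(y_1|u+\lambda v)W(y_2|v)$, let $g$ be the same expression with $u+d$ in place of $u$, and sum over $u,y_1,y_2$.
\end{proof}

Thus $D_n=D(W_n)$ is a Markov chain in which $\{0\}$ and $\mF_p$ are absorbing. By the Cauchy--Davenport inequality, $p$ minus steps take any other state to $\mF_p$. Hence the absorption time has an exponential tail. Let $\rho(D)$ be the probability that the chain started at $D$ ends at $\mF_p$. The fraction of noiseless synthesized channels increases to
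$$
R_0(W,\lambda)=1-\rho(D(W)),
$$
which is therefore the supremum of the rates of polar codes with zero error probability.

\begin{lemma}\label{lem:rho}
The function $\rho$ has the following properties.
\begin{enumerate}
\item[(i)] $\rho(D)=\frac12(\rho(D^-)+\rho(D^+))$.
\item[(ii)] If $\gamma D'\subseteq D$ for some $\gamma\neq0$, then $\rho(D')\leq\rho(D)$.
\item[(iii)] $\rho(B-B)\geq\log|B|/\log p$ for every nonempty $B\subseteq\mF_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the Markov property. Part (ii) holds because both operations preserve inclusion and commute with dilation. Since $I(W_n)$ is a martingale, we have $R_0(W,\lambda)\leq I(W)$. Applying this to uniform noise on $B$ gives (iii).
\end{proof}

From now on, let
$$
\Delta=\rho(\{0,\pm1\})=1-R_0(\T_p,\lambda).
$$
By (ii), every noisy channel satisfies $R_0(W,\lambda)\leq1-\Delta$. Upper bounds on $R_0$ therefore need only be proved for $\T_p$. Here are three examples.

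\begin{enumerate}
\item If $D(W)$ contains a coset of the subgroup $\langle\lambda\rangle\leq\mF_p^\times$, this coset survives both operations, and $R_0=0$. In particular $R_0(W,\pm1)=0$ for every noisy $W$. If $D(W)$ contains no such coset, then $p$ plus steps lead to $\{0\}$, and $R_0>0$.

\item For $\T_5$ and $\lambda=2$, one step leads to $\{0\}$ or to $\mF_5$. Thus $R_0=1/2$, as observed in \cite{ALM15}.

\item For $\T_{11}$ and $\lambda=2$, a first sign $+$ leads to $\{0\}$, the signs $--$ lead to $\mF_{11}$, and the signs $-+$ lead back to $\{0,\pm1\}$. So $R_0=\frac12+\frac14R_0=\frac23$. For $\lambda=3$, the signs $-+++$ lead to $\{0,\pm4\}$, and a second minus sign along the way leads to $\mF_{11}$. So $R_0=\frac12+\frac1{16}R_0=\frac8{15}$.
\end{enumerate}

\subsection{Boxes of polynomials}\label{sec:boxes}

Let $a=(a_0,\dots,a_{k-1})$ be a vector of nonnegative integers. An integer polynomial $\sum_{i<k}c_iX^i$ is \emph{bounded by} $a$ if $|c_i|\leq a_i$ for all $i$. Let $[a]\subseteq\mF_p$ be the set of values of these polynomials at $\lambda$; the empty vector gives $\{0\}$. We say that $a$ is \emph{free} if no nonzero polynomial bounded by $a$ vanishes at $\lambda$. In that case the polynomials with $0\leq c_i\leq a_i$ take distinct values, so Lemma~\ref{lem:rho}(iii) gives
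\begin{align}\label{eq:free}
\rho([a])\log p\geq\sum_i\log(a_i+1).
\end{align}
Define vectors of lengths $k+1$ and $k-1$ by
$$
a^-_i=a_{i-1}+a_i,\qquad a^+_i=\min\{a_i,a_{i+1}\},
$$
with $a_{-1}=a_k=0$. Directly from the definitions,
\begin{align}\label{eq:box}
[a]^-=[a^-],\qquad [a]^+\supseteq[a^+].
\end{align}
The inclusion is an equality when $a^-$ is free. Indeed, if $f,g$ are bounded by $a$ and $\lambda f(\lambda)=g(\lambda)$, then $Xf-g$ is bounded by $a^-$. It follows that $g=Xf$, so $f$ is bounded by $a^+$.

Start from $a^{(0)}=(1)$ and apply the random signs until the vector is empty. By \eqref{eq:box}, the resulting vectors satisfy $[a^{(t)}]\subseteq D_t$, where $D_0=\{0,\pm1\}$. Their length is a simple random walk started at $1$, so it reaches $k$ before $0$ with probability $1/k$.

\begin{lemma}\label{lem:shape}
If $a=a^{(t)}$ has length $k\geq1$, then $a$ is palindromic and unimodal, and
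$$
2^i\leq a_i\leq\binom ti\qquad\text{for }0\leq i\leq\frac{k-1}2.
$$
\end{lemma}

\begin{proof}
We use induction on $t$. A plus step deletes a central entry of a palindromic unimodal vector, which preserves all the assertions. A minus step gives a palindromic vector, which is unimodal because $a^-_{i+1}-a^-_i=a_{i+1}-a_{i-1}\geq0$ for $i\leq(k-1)/2$. We have $a_i^-\geq a_i\geq2^i$ for $i<k/2$, and $a_i^-=2a_{i-1}\geq2^i$ for $i=k/2$. Finally, the bound $a_i\leq\binom ti$ is preserved for all $i$, by Pascal's rule and the inequality $a_i^+\leq a_i$.
\end{proof}

Boxes of length at most four already show that, for $p\geq 7$, zero-error polar codes on $\T_p$ are worse than the code of length one that uses every other letter.

\begin{thm}\label{thm:pentagon}
For every prime $p\geq7$, every noisy channel $W$ and every $\lambda\in\mF_p^\times$, we have
$$
p^{R_0(W,\lambda)}<\frac{p-1}2.
$$
\end{thm}

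\begin{proof}
We may assume that $W=\T_p$ and $\lambda\neq\pm1$. For $p=7$ we have $\{0,\pm1\}^-=\mF_7$, so $\Delta\geq1/2$, and $\sqrt7<3$.

Let $p\geq11$ and $B=\{0,1\}+\{0,\lambda,2\lambda\}+\{0,\lambda^2\}$. Let $2\leq u\leq v\leq(p-1)/2$ represent $\pm\lambda$ and $\pm\lambda^{-1}$, in some order. Then $\lambda^{-1}B$ is a translate of $\{0,1,2\}+\{0,u,v,u+v\}$, so
$$
|B|=2\min\{u,3\}+\min\{v-u,3\}+\min\{p-u-v,3\}.
$$
Now $u=2$ if and only if $v=(p-1)/2$, and in this case $|B|=10$. Otherwise $u\geq3$ and $p-u-v\geq3$. In both cases $|B|\geq9$.

Put $E=B-B=[(1,2,1)]$. By Lemma~\ref{lem:shape}, $D_t\supseteq E$ whenever $a^{(t)}$ has length $3$, so $\Delta\geq\rho(E)/3$. For $p\geq29$, Lemma~\ref{lem:rho}(iii) now gives $p^{1-\Delta}\leq9^{-1/3}p<(p-1)/2$.

For the remaining primes, we use $|E|\geq\min\{p,17\}$ and the fact that $D^-=\mF_p$ when $|D|>p/2$. If $p\in\{11,13,17\}$, then $\Delta\geq1/3$, and $p^{2/3}<(p-1)/2$. If $p=19$, then $|E^+|\geq15$ and $|E^{++}|\geq11$, so $\rho(E)\geq7/8$, and $19^{17/24}<9$. If $p=23$, then $D_t\supseteq E^-=\mF_p$ when the length first reaches $4$, so $\Delta\geq1/4$, and $23^{3/4}<11$.
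\end{proof}

\subsection{Achievable zero-error rates}\label{sec:best}

In this subsection $p$ is large, and
$$
\ell=\log\log p,\qquad L=\frac{\log p}{\ell}.
$$
Let $F(k,r)$ be the set of sums $\sum_{i<k}c_i\lambda^i$ with integer coefficients $|c_i|\leq r$. In particular, $F(1,r)$ is an interval. We begin with the construction. A small integer multiplier keeps the process inside intervals, which a minus step stretches only slightly more than a plus step shrinks.

\begin{lemma}\label{lem:interval}
Let $\lambda=M=\lceil L\rceil$. Uniformly for $1\leq r<p/(M+1)$, we have
$$
\rho(F(1,r))\log p\leq\Bigl(1+\frac{1+o(1)}{2\log M}\Bigr)\log(Mr).
$$
\end{lemma}

\begin{proof}
We have $F(1,r)^-\subseteq F(1,(M+1)r)$. If $(M+1)r<p$, then a congruence $Mx\equiv x'\pmod p$ with $|x|,|x'|\leq r$ is an equality of integers. Thus $F(1,r)^+\subseteq F(1,r/M)$.

Let $r_t$ start at $r$, be multiplied by $M+1$ at a minus step, and be divided by $M$ at a plus step. Stop at the first time $\tau$ at which $r_\tau<1$ or $(M+1)r_\tau\geq p$. In the first case the set process has reached $\{0\}$. Up to time $\tau$, the random walk $\xi_t=\log(Mr_t)$ stays in $[0,\log(Mp)]$, and in the second case $\xi_\tau\geq\log p-1$. Hence
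$$
\rho(F(1,r))(\log p-1)\leq\mE\xi_\tau.
$$
The increments of $\xi_t$ have mean in $[0,1/(2M)]$ and absolute value at least $\log M$. In particular, $\xi_t^2-t\log^2M$ is a submartingale up to time $\tau$. Optional stopping gives
$$
\mE\xi_\tau\leq\log(Mr)+\frac{\mE\tau}{2M},\qquad \mE\tau\cdot\log^2M\leq\mE\xi_\tau^2\leq\log(Mp)\,\mE\xi_\tau.
$$
Since $\log(Mp)=(1+o(1))M\log M$, these inequalities imply the lemma.
\end{proof}

The converse has to cover all multipliers. It starts from the pigeonhole alternative that either boxes are large, or $\lambda$ is a root of a polynomial with small coefficients. This alternative is well known from the study of sums of powers; see, e.g., \cite{BV20}. The point here is that the second case is costly too. A small relation lets us carry from the middle of a box to its ends, so the box gains a little at every minus step and keeps the gain at every plus step.

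\begin{lemma}\label{lem:carry}
Let $1\leq M<p$ be an integer, and suppose that the vector $(M,\dots,M)$ of length $k$ is not free. Then there is $\gamma\in\mF_p^\times$ such that, for all integers $j\geq k$ and $r\geq3M$,
\begin{align}
F(j,r)^-&\supseteq F\bigl(j+1,\,r+\lfloor r/(3M)\rfloor\bigr),\label{eq:carry}\\
F(j,2Mr)&\supseteq\gamma F(j+1,r).\label{eq:trade}
\end{align}
\end{lemma}

\begin{proof}
There is a nonzero integer polynomial $P$ of degree $d<k$, with coefficients in $[-M,M]$, that vanishes at $\lambda$. After dividing by a power of $X$, we may assume that $P(0)\neq0$. Let $\gamma$ be its leading coefficient.

Put $q=\lfloor r/(3M)\rfloor$, and let $f$ be an integer polynomial of degree at most $j$ with coefficients in $[-r-q,r+q]$. Since $|P(0)|$ and $|\gamma|$ lie in $[1,r]$ and $d<j$, we can choose integers $t,t'\in[-q,q]$ so that the coefficients of $1$ and $X^j$ in
$$
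f-tP-t'X^{j-d}P
$$
lie in $[-r,r]$. The other coefficients have absolute value at most $r+q+2Mq\leq2r$. So $f(\lambda)$ belongs to $[(r,2r,\dots,2r,r)]=F(j,r)^-$, which proves \eqref{eq:carry}.

If instead $f$ has coefficients $f_0,\dots,f_j\in[-r,r]$, then $\gamma f-f_jX^{j-d}P$ has degree less than $j$ and coefficients in $[-2Mr,2Mr]$. This proves \eqref{eq:trade}.
\end{proof}

To measure the effect, set $b=\lceil\log_2(3\log p)\rceil$ and
$$
h(k)=\rho(F(k,2^b)),\qquad s(k)=\frac{h(k)\log p}k.
$$
By \eqref{eq:box} and Lemma~\ref{lem:rho}, $2h(k)\geq h(k+1)+h(k-1)$. Since $h(0)=0$, the function $s$ is nonincreasing. By Lemma~\ref{lem:shape}, $[a^{(t)}]$ contains $\lambda^bF(k,2^b)$ whenever $a^{(t)}$ has length $k+2b$. Therefore
\begin{align}\label{eq:start}
\Delta\geq\frac{h(k)}{k+2b}.
\end{align}
The next lemma says that a small value of $s$ forces a smaller value further on.

\begin{lemma}\label{lem:amplify}
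Let $k\geq1$, $w\geq10$ and $1\leq M\leq\log p$ be integers with $s(k)<\log(M+1)$.
\begin{enumerate}
\item[(i)] If $g$ is an integer with $0\leq g\leq w$ and $35gM\log(2M)\leq w^2$, then
$$
s(k+3w)\leq\frac{k+w}{k+w+g/2}\,s(k).
$$
\item[(ii)] If $35M\log p\leq w^2$, then $h(k+w)\geq1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:free}, the vector $(M,\dots,M)$ of length $k$ is not free, so Lemma~\ref{lem:carry} applies. Start a pair $(j,r)$ at $(k+w,2^b)$. Replace it by $(j+1,r+\lfloor r/(3M)\rfloor)$ at a minus step and by $(j-1,r)$ at a plus step. Stop at the first time $\tau$ at which $j\in\{k,k+2w\}$. By \eqref{eq:box} and \eqref{eq:carry}, the set process started at $F(k+w,2^b)$ contains $F(j,r)$ throughout. Hence
$$
h(k+w)\geq\mE\rho(F(j_\tau,r_\tau)),\qquad \mE j_\tau=k+w.
$$

Each minus step multiplies $r$ by at least $1+1/(6M)\geq e^{1/(7M)}$. By Kolmogorov's maximal inequality, the event $\mathcal E=\{\tau>w^2/2\}$ has probability at least $1/2$. On this event there are at least $(\tau-w)/2\geq w^2/5$ minus steps, so
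$$
r_\tau\geq2^b\exp\bigl(w^2/(35M)\bigr).
$$
In case (ii) this gives $F(j_\tau,r_\tau)=\mF_p$ on $\mathcal E$, as required.

In case (i) it gives $r_\tau\geq2^b(2M)^g$ on $\mathcal E$. Applying \eqref{eq:trade} $g$ times, we get $h(k+w)\geq\mE h(j_\tau+g\mathbf 1_{\mathcal E})$. The argument of $h$ is at most $k+3w$, and $s$ is nonincreasing, so
\[
(k+w)s(k)\geq h(k+w)\log p\geq(k+w+g/2)\,s(k+3w).\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:best}
Let $p$ be a sufficiently large prime. For every noisy channel $W$ and every $\lambda\in\mF_p^\times$,
\begin{align}\label{eq:upper}
p^{R_0(W,\lambda)}\leq e^{15}\,\frac{p\log\log p}{\log p}.
\end{align}
For $\lambda=\lceil\log p/\log\log p\rceil$, the typewriter channel satisfies
\begin{align}\label{eq:lower}
p^{R_0(\T_p,\lambda)}\geq e^{-1}\,\frac{p\log\log p}{\log p}.
\end{align}
\end{thm}

\begin{proof}
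Lemma~\ref{lem:interval} with $r=1$ gives $\Delta\log p\leq\log L+\frac12+o(1)$, and \eqref{eq:lower} follows.

For \eqref{eq:upper}, suppose that $\Delta\log p\leq\log L-15$. Put $A_i=10^6\cdot2^i$, and let $\nu$ be the least index with $A_\nu\geq\ell^2$. Define
$$
k_0=\lceil2b\ell\rceil,\qquad w_i=\lceil LA_i^{-1/3}\rceil,\qquad k_{i+1}=k_i+3w_i.
$$
Since $k_0=O(\ell^2)$ and $\nu=O(\log\ell)$, for large $p$ we have
$$
k_\nu\leq k_0+3\nu+\frac{3L}{100(1-2^{-1/3})}\leq\frac L5.
$$
We claim that
\begin{align}\label{eq:claim}
s(k_i)\leq\log(L/A_i)\qquad\text{for }0\leq i\leq\nu.
\end{align}
For $i=0$, inequality \eqref{eq:start} gives $s(k_0)\leq(1+1/\ell)\Delta\log p\leq\log L-14$, and $\log10^6<14$.

Suppose that \eqref{eq:claim} holds for some $i<\nu$. We apply Lemma~\ref{lem:amplify}(i) with $k=k_i$, $w=w_i$, $M=\lfloor L/A_i\rfloor$ and $g=\lceil2L/\ell\rceil$. We have $s(k_i)<\log(M+1)$ and $g\leq L\ell^{-2/3}\leq w_i$. Since $\log(2M)\leq\ell$, we also have
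$$
35gM\log(2M)\leq\frac{100L^2}{A_i}\leq\frac{L^2}{A_i^{2/3}}\leq w_i^2.
$$
As $k_i+w_i\leq L/5$ and $\log(L/A_i)=\ell-O(\log\ell)$, the lemma yields
$$
s(k_{i+1})\leq\frac{\log(L/A_i)}{1+5/\ell}=\log(L/A_i)-5+o(1)\leq\log(L/A_{i+1}).
$$
All estimates here are uniform in $i$ and $\lambda$, so \eqref{eq:claim} is proved.

Finally, take $k=k_\nu$, $w=\lceil L/4\rceil$ and $M=\lfloor L/A_\nu\rfloor$. For large $p$ we have $35M\log p\leq35L^2/\ell\leq w^2$, so Lemma~\ref{lem:amplify}(ii) gives $h(k+w)\geq1/2$. On the other hand, $s(k+w)\leq s(k_0)\leq\ell$, so
$$
h(k+w)\leq\frac{(9L/20+1)\ell}{\log p}<\frac12.
$$
This contradiction proves \eqref{eq:upper}.
\end{proof}

\begin{remark}
The unbounded loss in \eqref{eq:upper} comes from using one kernel at every level. Let $J$ be the largest integer with $2^{2^J}\leq p$, and use the multiplier $\lambda_j=2^{2^j}$ at level $j=0,\dots,J-1$. On $\T_p$, after $j$ minus steps the set is $F(1,\lambda_j-1)$, and a plus step then gives $\{0\}$. So at most a fraction $2^{-J}$ of the synthesized channels are noisy, and $p^{R_0}\geq p/4$.
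\end{remark}

\subsection{Typical multipliers}\label{sec:typical}

Most multipliers satisfy no small relation. For them the set process coincides with the box process until the boxes are almost as large as the field, on a logarithmic scale.

\begin{thm}\label{thm:typical}
As $p\to\infty$ through the primes, all but $o(p)$ multipliers $\lambda$ satisfy
$$
1-R_0(\T_p,\lambda)=(1+o(1))\sqrt{\frac{\log\log p}{8\log p}}.
$$
\end{thm}

\begin{proof}
Put $\kappa=\sqrt{8\log p/\log\log p}$. Fix $0<\e<1/2$, and set $k=\lfloor(1-\e)\kappa\rfloor$ and $\theta=(1-\e)^2$. If $T=k^{2+o(1)}$ is an integer, the bounds $(T/i)^i\leq\binom Ti\leq(eT/i)^i$ give
\begin{align}\label{eq:volume}
2\sum_{0\leq i<k/2}\log\binom Ti=\Bigl(\frac14+o(1)\Bigr)k^2\log k=(\theta+o(1))\log p.
\end{align}
For $1\leq j\leq3k$, let $v(T,j)$ be the vector of length $j$ whose entry at distance $i$ from the nearer end is $\binom Ti$ if $i<k/2$, and $0$ otherwise. Its entries are $p^{o(1)}$. By \eqref{eq:volume}, at most $p^{\theta+o(1)}$ polynomials are bounded by it. Each nonzero one remains nonzero modulo $p$ and has fewer than $3k$ roots. Hence, for all but $o(p)$ multipliers, the vectors $v(T,j)$ are all free. We assume this for both
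$$
T_1=\lceil k^2\log^2k\rceil\qquad\text{and}\qquad T_2=\lfloor k^2/\log k\rfloor.
$$

We first bound $\Delta$ from above. Suppose that $t<T_1$ and that $a^{(t)}$ has length $j<k$. By Lemma~\ref{lem:shape}, $(a^{(t)})^-$ is entrywise at most $v(T_1,j+1)$, so it is free, and equality holds in \eqref{eq:box}. Thus $D_t$ reaches $\{0\}$ if the length reaches $0$ before $k$, and does so by time $T_1$. From any starting point, the mean exit time of the walk from $(0,k)$ is at most $k^2/4$. Applying Markov's inequality to successive blocks of $k^2$ steps, we obtain
$$
\Delta\leq\frac1k+4^{-\lfloor T_1/k^2\rfloor}=\frac{1+o(1)}{(1-\e)\kappa}.
$$

For the lower bound, let $w=\lceil\e k\rceil$. With probability $1/(k+w)$ the length reaches $k+w$. Run the process for $3T_2$ further steps. Since $T_2=o(w^2)$, the length stays strictly between $k$ and $k+2w$ with conditional probability $1-o(1)$. In that case at least $(3T_2-w)/2\geq T_2$ of these steps are minus steps. The plus steps only delete central entries, so they do not affect the entries with index $i<k/2$. The minus steps act on these entries by Pascal's rule, starting from positive values. By symmetry, the final vector, of length $j$ say, is entrywise at least $v(T_2,j)$. Now \eqref{eq:free} and \eqref{eq:volume} give
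$$
\Delta\geq\frac{\theta-o(1)}{k+w}\geq\frac{(1-\e)^2-o(1)}\kappa.
$$
Letting $\e$ tend to $0$ slowly completes the proof.
\end{proof}

\section{Weighted sums and the error probability}\label{sec:error}

\subsection{Rates above the zero-error rate}

Fix a prime $p$ and an additive noise channel $W$ whose noise has support $S\subseteq\mF_p$, with $|S|\geq2$. Write $I=I(W)$ and $R_0(\lambda)=R_0(W,\lambda)$. Let $P_\lambda(n,R)$ be the least block error probability of a polar code with multiplier $\lambda$, length $N=2^n$ and $\lceil RN\rceil$ information symbols. It is nondecreasing in $R$, and it vanishes for large $n$ if $R<R_0(\lambda)$.

We need the strong polarization theorem of B{\l}asiok, Guruswami, Nakkiran, Rudra and Sudan \cite[Theorems 1.6 and 1.10]{BGNRS18}. It covers every symmetric channel over a prime field and every invertible kernel that is not a row permutation of an upper triangular matrix. In our setting it provides $\eta<1$ such that
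\begin{align}\label{eq:strong}
\mP\bigl(2^{-n}<I(W_n)<1-2^{-n}\bigr)=O(\eta^n).
\end{align}

We also need the following standard bounds, valid for any channel $V$ with input alphabet $\mF_p$. With $z(V)=\max_{d\neq0}Z_d(V)$,
\begin{align}\label{eq:Pe}
\tfrac14z(V)^2\leq P_e(V)\leq p\,z(V),\qquad P_e(V)\leq(1-I(V))\log p.
\end{align}
The bound $P_e\leq pz$ is the Bhattacharyya union bound. The bound in terms of $I(V)$ holds because the entropy of a distribution is at least one minus its largest mass. For $d\neq0$, the Cauchy--Schwarz inequality gives $Z_d^2\leq\frac2p\sum_{x,y}\min\{V(y|x),V(y|x+d)\}$. For each $y$, the sum over $x$ is at most $2(\sum_xV(y|x)-\max_xV(y|x))$, which proves the lower bound.

As in \cite{AT09,HMTU13}, the proof below compares $\log_2\log(1/z(W_n))$ with the number of plus signs. We separate off the noiseless channels, and use \eqref{eq:strong} to control the remainder.

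\begin{thm}\label{thm:error}
For fixed $p$, $W$ as above, $\lambda\in\mF_p^\times$ and $R_0(\lambda)<R<I$, we have, as $n\to\infty$,
$$
\log_2\log\frac1{P_\lambda(n,R)}=\frac n2+\frac{\sqrt n}2\,Q^{-1}\Bigl(\frac{R-R_0(\lambda)}{I-R_0(\lambda)}\Bigr)+O(1).
$$
\end{thm}

\begin{proof}
Write $R_0=R_0(\lambda)$, and let $\sigma_m$ be the number of plus signs among the first $m$. Choose $0<\delta<1/3$ so small that, by \eqref{eq:Pe}, $I(V)\geq1-\delta$ implies $z(V)\leq p^{-10}$. At time $m$, call the process
\begin{itemize}
\item \emph{noiseless} if $D_m=\{0\}$;
\item \emph{good} if $D_m=\mF_p$, $I(W_m)\geq1-\delta$ and $\sigma_m\geq m/3$;
\item \emph{bad} if $I(W_m)\leq\delta$;
\item \emph{undecided} otherwise.
\end{itemize}
Increase $\eta<1$ if necessary. By \eqref{eq:strong}, the exponential tail of the absorption time and the Chernoff bound, the process is undecided at time $m$ with probability $O(\eta^m)$. It is noiseless with probability $R_0+O(\eta^m)$. Since $\mE I(W_m)=I$, it is good with probability $I-R_0+O(\eta^m)$. The martingale property shows that neither $I(W_m)$ nor $1-I(W_m)$ can more than double in one step. As $\{0\}$ and $\mF_p$ are absorbing, the process can pass between two of the first three types only by being undecided.

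Put $\Lambda_n=\log_2\log(1/P_e(W_n))$. This is $+\infty$ in the noiseless case, and it is bounded above in the bad case by Fano's inequality. We claim that there is a constant $C$ such that
\begin{align}\label{eq:track}
|\Lambda_n-\sigma_n|\leq C(m+1)\quad\text{if the process is good at all times }m,\dots,n.
\end{align}
For these times let $u_j=\log(1/z(W_j))\geq10\log p$. By \eqref{eq:Pe}, $\Lambda_n=\log_2u_n+O(1)$. By \eqref{eq:Z}, $z(V^+)\leq z(V)^2$ and $z(V^-)\leq p\,z(V)$, so
$$
u_{j+1}\geq2^{\sigma_{j+1}-\sigma_j}\,u_j\Bigl(1-\frac{\log p}{u_j}\Bigr).
$$
The last factor is at least $0.9>2^{-1/6}$. Hence $u_j\geq2^{\sigma_j-m-j/6}\geq2^{j/6-m}$, and
$$
\sum_{j=m}^n\frac{\log p}{u_j}\leq\sum_{j\geq m}\min\Bigl\{\frac1{10},\,2^{m-j/6}\log p\Bigr\}=O(m+1).
$$
Using the recursion again, we get $\log_2u_n\geq\sigma_n-O(m+1)$. For the reverse bound, let $y_j$ be the least positive value of $Z_d(W_j)$. By \eqref{eq:Z}, we always have $y_{j+1}\geq y_j^2$. At a minus step with $D_j=\mF_p$, taking $b=0$ gives $y_{j+1}\geq y_j$. Thus $u_n\leq2^{m+\sigma_n}\log(1/y_0)$, and \eqref{eq:track} follows.

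Let $x=(n+t\sqrt n)/2$, with $t$ in a bounded interval and $n$ large. Given the first $m\leq n/2$ signs, $\sigma_n$ takes each value with probability $O(n^{-1/2})$. We use this fact twice.

First, suppose that the process is good at time $n$, and that exactly one of $\Lambda_n$ and $\sigma_n$ is at least $x$. Let $m$ be the start of its final run of good times. Then either $m=0$ or the process is undecided at time $m-1$. Moreover, $|\sigma_n-x|\leq C(m+1)$ by \eqref{eq:track}. The total probability of this event is at most
$$
\sum_{m\leq n/2}O\Bigl(\frac{(m+1)\eta^m}{\sqrt n}\Bigr)+O(\eta^{n/2})=O(n^{-1/2}).
$$

Second, let $G_m$ be the indicator of being good at time $m$. Then $G_m-G_{m-1}$ depends only on the first $m$ signs, and $\mE|G_m-G_{m-1}|=O(\eta^m)$. For $m\leq n/2$, conditioning on these signs changes $\mP(\sigma_n\geq x)$ by $O(m/\sqrt n)$. Summing over $m$ as before, we find that $G_n$ and $\mathbf 1_{\{\sigma_n\geq x\}}$ have covariance $O(n^{-1/2})$.

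Together with the Berry--Esseen theorem for $\sigma_n$, these two estimates give
$$
\mP\Bigl(\Lambda_n\geq\frac n2+\frac{t\sqrt n}2\Bigr)=R_0+(I-R_0)Q(t)+O(n^{-1/2}).
$$
Let $t_R=Q^{-1}((R-R_0)/(I-R_0))$, and let $P_*$ be the $\lceil RN\rceil$-th smallest error probability of a synthesized channel. Since $Q'(t_R)\neq0$, taking $t=t_R\pm C'/\sqrt n$ with $C'$ large shows that $\log_2\log(1/P_*)=(n+t_R\sqrt n)/2+O(1)$. The theorem follows because $P_*\leq P_\lambda(n,R)\leq NP_*$.
\end{proof}

Since $R_0(\pm1)=0$, we can now compare any multiplier with $1$ and with $-1$.

\begin{corol}\label{cor:dichotomy}
Fix $p$, $W$ and $\lambda$ as above, a rate $0<R<I$, and $\lambda'\in\{1,-1\}$.
\begin{enumerate}
\item[(i)] If $S-S$ contains a coset of $\langle\lambda\rangle$ in $\mF_p^\times$, then there is a constant $C$ such that, for large $n$,
$$
P_{\lambda'}(n,R)^C\leq P_\lambda(n,R)\leq P_{\lambda'}(n,R)^{1/C}.
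$$
\item[(ii)] Otherwise there is $c>0$ such that, for large $n$,
$$
P_\lambda(n,R)\leq P_{\lambda'}(n,R)^{2^{c\sqrt n}}.
$$
\end{enumerate}
If $S-S=\mF_p$, every multiplier falls under (i). If $S-S\neq\mF_p$, every primitive root falls under (ii).
\end{corol}

\begin{proof}
By the first example of Section~\ref{sec:basic}, the two cases are $R_0(\lambda)=0$ and $R_0(\lambda)>0$. Case (i) follows at once from Theorem~\ref{thm:error}. In case (ii), if $R<R_0(\lambda)$, then $P_\lambda(n,R)=0$ for large $n$. If $R>R_0(\lambda)$, then $(R-R_0(\lambda))/(I-R_0(\lambda))<R/I$, and the theorem applies. If $R=R_0(\lambda)$, apply the theorem to $\lambda$ at a slightly larger rate.
\end{proof}

\begin{remark}
The two channels simulated in \cite{ALM15} lie on opposite sides of this dichotomy. For $S=\{0,1\}\subset\mF_3$, the gain from $\lambda=2$ is at most a bounded power. For $S=\{0,1\}\subset\mF_5$, it exceeds every fixed power, at every fixed rate below capacity. These statements concern long codes and give no numerical prediction at the simulated length $1024$.
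\end{remark}

\subsection{Kernels with maximal spread need not be best}

If $|S+\lambda S|=|S|^2$, then $\lambda$ is 2-optimal \cite[Proposition 1]{ALM15} and $R_0(\lambda)\geq1/2$. When no multiplier satisfies this condition, the entropy of the weighted sum can point the wrong way.

\begin{lemma}\label{lem:ratio}
Let $A\subset\mF_p^\times$ satisfy $\{a/a':a,a'\in A\}=\mF_p^\times\setminus\{-1\}$. Let $U_1,U_2$ be independent, with mass $\e$ at each point of $A$ and the remaining mass at $0$. For all sufficiently small $\e>0$, the only maximizer of $H(U_1+\lambda U_2)$ over $\lambda\in\mF_p$ is $\lambda=-1$.
\end{lemma}

\begin{proof}
By the chain rule, we have to minimize $H(U_2|U_1+\lambda U_2)$. If $\lambda=a/a'$ with $a,a'\in A$, the pairs $(a,0)$ and $(0,a')$ are equally likely and have the same weighted sum. So the conditional entropy is at least $2\e(1-|A|\e)\log2$. The same bound holds for $\lambda=0$, where it equals $H(U_2)$. For $\lambda=-1$, the pairs with at least one zero coordinate have distinct differences, because $A\cap(-A)=\emptyset$. The other pairs have total probability $O(\e^2)$. By Fano's inequality, $H(U_2|U_1-U_2)=O(\e^2\log(1/\e))$.
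\end{proof}

For example, the ratios of $A=\{1,2,3,4\}\subset\mF_{11}$ are $1,\dots,9$, so the lemma applies. Here $S-S=\mF_{11}\setminus\{\pm5\}$. Since $\mF_{11}^\times/\{\pm1\}$ has prime order, every coset of $\langle\lambda\rangle$ meets $\{\pm5\}$ when $\lambda\neq0,\pm1$. By Corollary~\ref{cor:dichotomy}, each of these eight multipliers beats the unique 2-optimal one by more than any fixed power, at every fixed rate below capacity. Over large fields the gap in zero-error rate can be almost $1/2$.

\begin{thm}\label{thm:spread}
For every sufficiently large prime $p$, there is an additive noise channel over $\mF_p$ whose only 2-optimal multiplier has $R_0=0$, while $\lambda=\lceil\log p/\log\log p\rceil$ has $R_0\geq\frac12-o(1)$ as $p\to\infty$.
\end{thm}

\begin{proof}
Let $q=\lceil\log_2p\rceil$ and $m=q\lceil\sqrt p\rceil$. Choose independent fair signs $\omega_i\in\{\pm1\}$, and set $A=\{\omega_i i:1\leq i\leq m\}$. Since $2m<p$, the element $-1$ is not a ratio of elements of $A$, while $1$ is.

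By the pigeonhole principle, each $\lambda\neq0,\pm1$ can be written as $u/v$ with integers $0<|u|,|v|<\sqrt p$, and necessarily $|u|\neq|v|$. It is a ratio of elements of $A$ if $\omega_{j|u|}\omega_{j|v|}=\operatorname{sign}(uv)$ for some $1\leq j\leq q$. The pairs $\{j|u|,j|v|\}$ are the edges of a union of disjoint paths, so these $q$ events are independent, each with probability $1/2$. Since $(p-3)2^{-q}<1$, some choice of signs satisfies the hypothesis of Lemma~\ref{lem:ratio}.

For the noise in that lemma, the only 2-optimal multiplier is $-1$, which has $R_0=0$. On the other hand, $S-S\subseteq F(1,2m)$ and $m=p^{1/2+o(1)}$. Lemma~\ref{lem:interval} gives $\rho(S-S)\leq\frac12+o(1)$ for the stated multiplier.
\end{proof}

To summarize, under successive cancellation a multiplier changes the error probability of long codes by more than a bounded power only through its zero-error rate, and Theorem~\ref{thm:best} gives the largest possible value of $p^{R_0}$ up to a constant factor. We have not tried to optimize that constant. We also do not know how large the zero-error rate can be if arbitrary sets of rows of $K_\lambda^{\otimes n}$ are decoded by maximum likelihood.

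\end{document}
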